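# Order Determination and Completion for Multilayer Tensors with Nonvanishing Nested Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilayer factorization of Bi, Qu and Shen adds subgroup-level nested factors to a CP model in order to handle high-order tensors. It leaves open how to determine the order, and how many observations an efficient algorithm needs. We study both questions for bounded, noisy, uniformly sampled entries of a rank-$r$ tensor. The tensor depends on an unknown set of $d$ among $D$ candidate variables, each with at most $n$ levels. Suppose that the nested factor matrices have Kruskal rank at least $\kappa\ge1$, and put
$$\ell=\min\big\{d,\ \max\{1,\ r-(d-1)(\kappa-1)\}\big\}.$$
Our algorithm runs in polynomial time for fixed $r$. It finds every variable of influence above $\varepsilon$ from about $n^{\ell/2}/\varepsilon^2$ entries, and it reaches mean absolute error $\varepsilon$ from about $n^{\max(1,\ell/2)}/\varepsilon^2$ entries. For fixed $r$, the omitted factors are polylogarithmic in $n$ and $D$. They are polynomial in $d$, in the number of subgroup cells, and in a parameter that measures how weak or collinear the nested factors are. The last two quantities can be taken to be one when the factors are nonnegative, so such tensors can be completed in polynomial time at any order, with no orthogonality or conditioning assumption. Under the noisy XOR conjecture, the exponent of $n$ for completion is optimal for every fixed $(d,r,\kappa)$.

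## 1. Introduction

A context-aware recommender system stores utilities in a tensor, with one mode for users, one for items and one for each contextual variable. Each added variable may improve prediction, but it also multiplies the number of missing entries. Bi, Qu and Shen [3] proposed to write each factor as an individual latent factor plus a nested factor shared by a subgroup. They argued that this extra layer makes high orders tractable, and their experiments support the argument.

Two issues remain. First, their consistency theorems concern near-global minimizers of a nonconvex criterion, which their algorithm is not shown to find. The theory therefore does not say what nested factors gain computationally. Second, the contextual variables must be chosen beforehand. Section 3.4 of [3] names the determination of the order as an open problem.

Without side information, the known polynomial-time methods for general noisy tensors need about $n^{d/2}$ uniform entries at order $d$ [2, 14, 17]. This is believed to be necessary even at rank one [2]. Fewer entries suffice for noiseless rank-one tensors [8], for designed sampling patterns [11], or when accurate subspace information is given [13].

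The closest result is due to Yu and Xi [18]. At fixed order they obtain entrywise consistency from $n^{1+c}$ entries, for any $c>0$. They require a weight vector in each mode that is not orthogonal to any factor, together with either orthogonal factors or a further condition on the weights. These works take the set of modes as given.

In this paper we give one procedure that selects the modes and completes the tensor. It requires uniform sampling, bounded observations and nested factors that do not vanish. Its sample size is governed by the number $\ell$ in the abstract. The table shows the exponent of $n$ for completion at rank $r=8$, with the number and strength of the subgroups held fixed.

| Order $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 12 |
|---|---|---|---|---|---|---|---|
| No side information | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 6 |
| Nonzero nested factors ($\kappa=1$) | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 | 4 |
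| Pairwise nonparallel nested factors ($\kappa=2$) | 1.5 | 2 | 2 | 1.5 | 1 | 1 | 1 |

Thus nonzero nested factors cap the effective order at the rank. If they are pairwise nonparallel, the exponent eventually decreases as modes are added. A reduction from noisy XOR shows that both rows are optimal under the usual conjecture. When $\ell=1$ and the influences are bounded below, the order is found from about $\sqrt n$ entries, a sample size at which almost every subject is still a cold start. The order may also grow: for nonnegative factors and fixed rank, time and sample size are polynomial in $d$.

The main new tool is an inequality that bounds a low-rank tensor by a constant times its largest low-order marginal. Qualitative relatives are known as rank concentration [1]. Chen and Moitra [5] proved a quantitative relative for mixtures of product distributions, in which a distance $\varepsilon$ yields a moment gap of order $\varepsilon^{O(r)}$. Our inequality is linear and accounts exactly for the Kruskal ranks. Its base case is the classical argument behind [15]; see also [9].

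The algorithm borrows the hierarchical tensor format [10], sketching by marginals [12], debiased Gram matrices [14] and the iteration for Lewis weights [6]. The main difficulty is to combine them without errors that grow exponentially in the order.

Section 2 describes the model, and Section 3 the method. Section 4 states the upper and lower bounds. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Preparations

### 2.1. Notation

There are $D$ candidate modes, and mode $k$ has $n_k\le n$ subjects. We view a tensor as a function of $x\in[n_1]\times\cdots\times[n_D]$, and let $X$ be uniform on this set. We write $\mathrm E_V$ for the average over the coordinates in $V$, and $n_T=\prod_{k\in T}n_k$.

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a function with values in a normed space, $\|f\|_1$ is the expected norm of $f(X)$. A prime denotes the transpose, and $\mathbf e(a)$ is the indicator vector of $a$. The letter $C$ denotes absolute constants.

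The subjects of mode $k$ are divided into $m_k\ge1$ known subgroups, of any sizes. Let $u(x)$ be the vector of subgroup labels and let $M=\prod_km_k$. The *marginal* of $f$ on a set $T$ of modes is
$$f_T=\mathrm E\{f(X)\mid X_T,\ u(X)\}.$$
It distinguishes individual subjects in the modes of $T$, and only subgroups in the other modes.

### 2.2. The multilayer model

We observe $N$ independent copies of $(X,y)$, where $|y|\le1$ and $\mathrm E(y\mid X)=\theta(X)$. The noise is otherwise arbitrary. The *influence* of mode $k$ is $\iota_k=\|\theta-\mathrm E_k\theta\|_1$. A mode is *relevant* if $\iota_k>0$, and the *order* is the number of relevant modes.

Following [3], suppose that for an unknown set $S$ of $d\ge1$ modes,
$$\theta(x)=\sum_{j=1}^r c_j\prod_{k\in S}b^k_j(x_k),\qquad b^k_j=p^k_j+q^k_j. \tag{2.1}$$
The nested factor $q^k_j$ is the average of $b^k_j$ within subgroups, and the latent factor $p^k_j$ is the remainder. The weights $c_j$ are arbitrary real numbers. Normally $S$ is the set of relevant modes, but the proofs use only (2.1).

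**Assumption 2.1.** For each $k\in S$ there is an integer $1\le\kappa_k\le r$ such that any $\kappa_k$ of $q^k_1,\dots,q^k_r$ are linearly independent.

With $\kappa_k=1$, this says only that no nested factor is identically zero. To quantify the assumption, put
$$\lambda_k=\max_{j\notin J,\ |J|\le\kappa_k-1}\ \frac{\|b^k_j\|_1}{\operatorname{dist}\big(q^k_j,\ \operatorname{span}\{q^k_i:i\in J\}\big)},\qquad \Lambda=\prod_{k\in S}\lambda_k,$$
where the distance is in $\|\cdot\|_1$. Always $\lambda_k\ge1$. If $\kappa_k=1$, then $\lambda_k=\max_j\|b^k_j\|_1/\|q^k_j\|_1$. This equals one when every factor has constant sign on each subgroup, for example when $|p^k_j|\le|q^k_j|$.

The *effective order* is
$$\ell=\min\Big\{d,\ \max\Big\{1,\ r-\min_{k\in S}\sum_{l\in S\setminus k}(\kappa_l-1)\Big\}\Big\}. \tag{2.2}$$
In particular, $\ell\le\min(d,r)$.

## 3. A Marginal Method

### 3.1. General methodology

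The method uses marginals to select the modes and to estimate the span of the factors in each mode. It then merges these spans along a balanced binary tree.

For a mode $k$ and a set $T\not\ni k$ with $|T|<r$, define
$$\psi_k=\sqrt{n_k}\,\mathbf e(X_k),\qquad \chi_{k,T}=\sqrt{n_T}\,\mathbf e\big(X_T,u_{-k}(X)\big),\qquad Z_{k,T}=\mathrm E(y\,\psi_k\chi_{k,T}'),$$
where $u_{-k}$ omits the label of mode $k$. The matrix $Z_{k,T}$ is a rescaled table of $\theta_{T\cup k}$. We write $\hat Z^{(1)}$ and $\hat Z^{(2)}$ for its sample versions on two disjoint batches.

### 3.2. Frames

We need bases whose projections are bounded in $\|\cdot\|_1$. Let $\mathbf f$ be a function of $x_V$ with at most $r$ coordinates. With the convention $0/0=0$, put
$$\phi=\mathbf f/|\mathbf f|,\qquad G=G(\mathbf f)=\mathrm E(\mathbf f\mathbf f'/|\mathbf f|).$$
For $\gamma\le1/4$, call $\mathbf f$ a *$\gamma$-frame* if $e^{-\gamma}I\preceq G\preceq e^\gamma I$. The operator
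$$\Pi_Vg=\mathbf f'G^{-1}\mathrm E_V(\phi g)$$
acts on the modes in $V$ as a projection onto the span of the coordinates of $\mathbf f$. Since $\mathrm E|\mathbf f|=\operatorname{tr}G$,
$$\mathrm E|G^{-1}\mathbf f|\le2r,\qquad \|\Pi_Vg\|_1\le2r\|g\|_1,\qquad\|(I-\Pi_V)g\|_1\le3r\|g\|_1. \tag{3.1}$$
To *normalize* a vector function $\mathbf g$, we repeat $\mathbf g\leftarrow\hat G^{-1/2}\mathbf g$, where $\hat G$ approximates $G(\mathbf g)$. The proof of Lemma 4.1 specifies $\hat G$ and the number of repetitions.

### 3.3. Algorithm

**Algorithm 1.** The inputs are the data, the subgroup labels, $r$ and a level $\alpha\le1/2$. Split the data into three equal parts, and put $\nu_t=n^{\max(1,t/2)}$.

1. *(Order determination.)* Divide the first part into $\lceil\log_2(4D^r/\alpha)\rceil$ pairs of batches of size $N_1$. Let $H_k$ be the $n_k\times n_k$ centering matrix. For each pair and each $(k,T)$, compute
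$$W=\big\langle H_k\hat Z^{(1)}_{k,T},\,H_k\hat Z^{(2)}_{k,T}\big\rangle.$$
Put $k$ in $\hat S$ if, for some $T$, more than half of the pairs give $W>4n^{(|T|+1)/2}/N_1$. If $\hat S$ is empty, return the sample mean and stop.

2. *(Single modes.)* Divide the second part into two batches of size $N_2$. For $k\in\hat S$, let $\hat\Gamma_k$ be the symmetric part of
$$\sum_T\nu_{|T|+1}^{-1}\,\hat Z^{(1)}_{k,T}\hat Z^{(2)\prime}_{k,T}.$$
The sum is over $T\subseteq\hat S\setminus k$ with $|T|<r$ and $\nu_{|T|+1}\le N_2$. Let $U$ hold orthonormal eigenvectors for the $\min(r,n_k)$ largest eigenvalues. With $\mathbf h=n_k\mathbf e(x_k)$, normalize $U'\mathbf h$ to obtain $\mathbf f_k$ and $\phi_k$.

3. *(Merging.)* Divide the third part into $|\hat S|$ batches. Take a balanced binary tree with leaves $\hat S$, and proceed upward. At a node $V$ with children $A$ and $B$, put $\mathbf h=\mathbf f_A\otimes\mathbf f_B$ and $\psi=\phi_A\otimes\phi_B$. Let $Z_V$ be the matrix with column blocks
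$$Z_{V,T,w}=\mathrm E\big(y\,\psi\,\phi_T'\,1_w\big),\qquad \phi_T=\textstyle\bigotimes_{k\in T}\phi_k.$$
Here $T\subseteq\hat S\setminus V$ with $|T|<r$, and $1_w$ indicates that the labels of the modes in $\hat S\setminus(V\cup T)$ equal $w$. Estimate $Z_V$ on a fresh batch. Let $U$ hold the leading $\min(r,\dim\mathbf h)$ left singular vectors of the estimate, and normalize $U'\mathbf h$ to obtain $\mathbf f_V$.

4. *(Prediction.)* Let $(\mathbf f,\phi)$ be the frame at the root, and let $\hat{\mathbf a}$ be the average of $y\phi$ on the last batch. Return $\hat S$ and $\hat\theta=\mathbf f'\hat{\mathbf a}$, truncated to $[-1,1]$.

If a batch is empty, return $\hat\theta=0$ and the modes selected so far. The estimate is stored as a tree of small matrices, so each prediction takes time polynomial in $r$ and $d$.

## 4. Theoretical Properties

### 4.1. Identifiability from marginals

**Theorem 4.1.** *Suppose that Assumption 2.1 holds. Let $A\subseteq S$ and $f=\sum_{j=1}^r\mathbf c_j\prod_{k\in A}b^k_j$, where the $\mathbf c_j$ lie in any normed space. Put $s=\max\{0,\ r-1-\sum_{k\in A}(\kappa_k-1)\}$. Then*
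$$\|f\|_1\le K\max_{T\subseteq A,\ |T|\le s}\|f_T\|_1,\qquad K=(8d+4)^{r-1}\Lambda.$$

The constant does not involve $n$ or the size of the $\mathbf c_j$. When all $\kappa_k=1$, the components may be arbitrarily close to each other and may cancel almost completely.

### 4.2. Algorithmic and statistical properties

Running times count real arithmetic operations, with eigendecompositions charged polynomial cost.

**Lemma 4.1.** *Suppose that $|\hat S|\le d$. The normalizations can be carried out so that, with probability at least $1-\alpha/4$, every $\mathbf f_V$ is a $1/(4N)$-frame and the total time is $(2rd)^{Cr}\operatorname{poly}(n,N,1/\alpha)$.*

Our main result follows. Put $\mathcal L=\log(2nDM/\alpha)$.

**Theorem 4.2.** *Under the sampling model of Section 2.2, (2.1) and Assumption 2.1, the following hold with probability at least $1-\alpha$.*

*(a) The set $\hat S$ contains no irrelevant mode. It contains every mode with*
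$$\iota_k>(2rd)^{Cr}\,\Lambda\,\sqrt{\frac{M\mathcal L\,n^{\ell/2}}{N}}.$$
*In particular, $|\hat S|$ is the order if all relevant modes satisfy this inequality.*

*(b) With no condition on the influences,*
$$\|\hat\theta-\theta\|_1\le(2rd)^{Cr}\,\Lambda^3\,\mathcal L\,\sqrt{\frac{M\,n^{\max(1,\ell/2)}}{N}}.$$

*(c) The running time is $(2rD)^{Cr}\operatorname{poly}(n,N,1/\alpha)$.*

The algorithm is not given $d$, $\ell$, $\Lambda$ or the $\kappa_k$. The exclusion of irrelevant modes holds for every $\theta$, whether or not (2.1) is true.

**Corollary 4.1.** *Under the sampling model of Section 2.2, let $\theta$ have order $d\ge1$ and be a real linear combination of $r$ nonnegative rank-one tensors. Use one subgroup per mode. Then $\|\hat\theta-\theta\|_1\le\varepsilon$ with probability at least $1-\alpha$, provided that*
$$N\ge(2rd)^{Cr}\,n^{\max\{1,\ \min(r,d)/2\}}\,\varepsilon^{-2}\log^2(2nD/\alpha).$$

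Indeed, after averaging out the irrelevant modes and removing zero terms, we have $\kappa_k=1$ and $M=\Lambda=1$.

**Corollary 4.2.** *In the setting of Theorem 4.2, the exponent of $n$ in (b) is one in each of the following cases.*

*(i) $\sum_{k\in S}\kappa_k-\max_{k\in S}\kappa_k\ge r+d-3$. If this inequality is strict, the exponent of $n$ in (a) is $1/2$.*

*(ii) In two modes of $S$, the factors $b^k_1,\dots,b^k_r$ are linearly independent. Here $\Lambda$ is replaced by $\lambda^*\Lambda$, where $\lambda^*$ is the largest value of $\|b^k_j\|_1/\operatorname{dist}(b^k_j,\operatorname{span}\{b^k_i:i\ne j\})$ in these two modes.*

Condition (i) is a computational counterpart of the Kruskal condition used for identifiability in [3, 15]. It is imposed on the nested factors. Case (ii) includes orthogonal factors, as in [18].

### 4.3. Lower bounds

In the *noisy $\ell$-XOR problem* one observes $N$ pairs $(X,z)$, with $X$ uniform on $[n]^\ell$ and $z\in\{\pm1\}$. Under the null, $z$ is an independent fair sign. Under the alternative, $\mathrm E(z\mid X)=\frac12\prod_kv_k(X_k)$ for hidden, uniformly random $v_k\in\{\pm1\}^n$. The noisy XOR conjecture states that, for $\ell\ge3$ and $c>0$, no polynomial-time test succeeds with $N=n^{\ell/2-c}$; see [2, 7].

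**Theorem 4.3.** *Fix $d$, $r$ and $\kappa\le r$ with $r>(d-1)(\kappa-1)$, and let $\ell=\min\{d,\ r-(d-1)(\kappa-1)\}$. There are constants $\delta,\Lambda_0>0$ such that the following holds whenever $\kappa$ divides $n$. Noisy $\ell$-XOR reduces, in linear time and with the same $N$, to distinguishing a known tensor from one at $\|\cdot\|_1$-distance $\delta$. Both tensors satisfy (2.1) and Assumption 2.1 with $D=d$, $m_k=\kappa_k=\kappa$ and $\Lambda\le\Lambda_0$.*

*If $\kappa=1$, the first tensor is constant. The second then has $\ell$ modes of influence at least $\delta/2$, with probability tending to one as $n\to\infty$.*

An estimate with error below $\delta/2$ solves this testing problem. Hence, under the conjecture, the exponent in Theorem 4.2(b) is optimal for equal Kruskal ranks when $\ell\ge3$. When $\ell\le2$, the exponent one is optimal unconditionally, since $o(n)$ entries leave the latent factors of almost all subjects unobserved. The same reduction shows that, under the conjecture, the weight-vector condition of [18] does not by itself give a nearly linear sample size.

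For $\kappa=1$ the exponent in (a) is also optimal. This rests on the conjecture when $\ell\ge3$, and on the following standard calculation when $\ell\le2$.

**Lemma 4.2.** *In noisy $\ell$-XOR, suppose that $N\max(1,t^{\ell/2-1})=o(n^{\ell/2})$. Let $F$ be any sum of terms that each involve at most $t$ observations. Then the null and alternative means of $F$ differ by $o(1)$ times its null standard deviation. If $\ell\le2$ and $N=o(n^{\ell/2})$, no test is consistent.*

Finally, consider the factors $D^{Cr}$ and $\Lambda$. A statistical query of tolerance $\tau$ returns the mean of a function $\varphi(X,y)\in[-1,1]$ to within $\tau$. The next bound uses the counting argument of [4].

**Proposition 4.1.** *Suppose that a deterministic algorithm always finds the relevant modes from $Q$ such queries.*

*(i) On the class with $n=2$, $M=\Lambda=1$, $d=r$ and nonzero influences $1/3$, it needs $Q\ge\tau^2\{\binom Dr-1\}$.*

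*(ii) On the class with $n=4$, $r=M=1$, $\Lambda\le2^D$ and nonzero influences $3/4$, it needs $Q\ge\tau^2(4/3)^D/2$.*

For such algorithms, therefore, the cost must involve both $D^{\Omega(r)}$ and a positive power of $\Lambda$.

## 5. Discussion

The results confirm the intuition of [3] that nested factors remove the computational cost of a high order. For equal Kruskal ranks, and under the noisy XOR conjecture, they identify exactly how much of the exponent is removed.

Several limitations remain. Sampling is uniform, whereas real missing patterns are often informative. The quantities $M$ and $\Lambda$ are products over modes, so the bounds are polynomial in $d$ only when these two are. This holds, for example, when all but a bounded number of modes have nonnegative factors and one subgroup, and the remaining modes have bounded $m_k$ and $\lambda_k$.

We have not shown that (2.2) is sharp for unequal Kruskal ranks, or for order determination with $\kappa\ge2$. Nor have we shown that the factor $d^{Cr}$ is needed in the sample size. The method predicts entries without estimating the CP factors. Its constants are large, and we report no numerical study.

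## Appendix

### Proof of Theorem 4.1

Fix $k$, a set $J$ with $|J|\le\kappa_k-1$, and $j\notin J$. Apply $L_1$–$L_\infty$ duality on the functions that are constant on subgroups. It gives such a function $w$ with
$$\mathrm E(wb^k_j)=1,\qquad \mathrm E(wb^k_i)=0\ \ (i\in J),\qquad \|w\|_\infty\|b^k_j\|_1\le\lambda_k. \tag{A.1}$$
Here we used $\mathrm E(wb^k_i)=\mathrm E(wq^k_i)$.

If $\sum_A(\kappa_k-1)>r-1$, lower the $\kappa_k$ until equality holds. This preserves $s$ and (A.1). In either case $\prod_A\kappa_k\le2^{r-1}$.

We prove the following claim by induction on $t=|A|$, for all normed spaces at once. Suppose that $f$ uses a subset of $\rho$ components, and that $s:=\rho-1-\sum_A(\kappa_k-1)\ge0$. Then
$$\|f\|_1\le r(2t+1)^s\Big(\prod_{k\in A}\kappa_k\lambda_k\Big)\max_{|T|\le s}\|f_T\|_1.$$
Since $r\le2^{r-1}$, the claim implies the theorem. The case $t=0$ is trivial.

*Case $s=0$.* Fix a component $j$. Partition the other $\rho-1$ components into sets $J_k$ of sizes $\kappa_k-1$, for $k\in A$, and take the corresponding functions $w_k$ from (A.1). Then
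$$\mathbf c_j=\mathrm E\Big(f\prod_kw_k\Big)=\mathrm E\Big(f_\emptyset\prod_kw_k\Big).$$
So the $j$th term of $f$ has norm at most $\|f_\emptyset\|_1\prod_k\lambda_k$. Summing over $j$ gives the claim.

*Case $s\ge1$.* Choose $k\in A$ and a set $J$ of $\kappa_k$ components, which is possible because $\rho>\kappa_k$. For $j\in J$, take $w_j$ from (A.1), applied to $J\setminus j$. Define
$$Rg=\sum_{j\in J}b^k_j\,\mathrm E_k(w_jg).$$
This operator has norm at most $\kappa_k\lambda_k$ in $\|\cdot\|_1$, and it fixes $b^k_j$ for $j\in J$. We bound the two terms of $f=Rf+(I-R)f$ separately.

The function $f^j=\mathrm E_k(w_jf)$ uses $\rho-\kappa_k+1$ components on $A\setminus k$, so its value of $s$ is unchanged. Since $w_j$ is constant on subgroups, $f^j_T=\mathrm E_k(w_jf_T)$ for $T\subseteq A\setminus k$. Hence $\|b^k_j\|_1\|f^j_T\|_1\le\lambda_k\|f_T\|_1$.

View $(I-R)f$ as a function on $A\setminus k$ whose coefficients are functions of $x_k$, normed by $\|\cdot\|_1$. It uses $\rho-\kappa_k$ components, so its value of $s$ drops by one. Its marginal on $T$ is $(I-R)f_{T\cup k}$, which has norm at most $2\kappa_k\lambda_k\|f_{T\cup k}\|_1$.

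Apply the induction hypothesis to the $\kappa_k$ functions $f^j$ and to $(I-R)f$. The claim follows from $(2t-1)^s+2(2t-1)^{s-1}\le(2t+1)^s$. ∎

### Proof of Lemma 4.1

At depth $i$ of the tree we construct a $\gamma$-frame with $\gamma=24^{-i}/(4N)$. Write $G_1\in e^{\pm t}G_2$ for $e^{-t}G_2\preceq G_1\preceq e^tG_2$, and let $\rho=\dim\mathbf h$.

*Convergence.* At a leaf, $G(\mathbf h)=I$. At an internal node, $G(\mathbf h)=G(\mathbf f_A)\otimes G(\mathbf f_B)\in e^{\pm\gamma/12}I$. The starting point $\mathbf g=U'\mathbf h$ satisfies $|\mathbf g|\le|\mathbf h|$. Hence $G(\mathbf g)\succeq U'G(\mathbf h)U$ and $\operatorname{tr}G(\mathbf g)\le\mathrm E|\mathbf h|\le2\rho$. So $G(\mathbf g)\in e^{\pm t_0}I$ with $t_0=\log(2\rho)$.

Suppose that $G(\mathbf g)\in e^{\pm t}I$ and $\hat G\in e^{\pm\gamma/6}G(\mathbf g)$. The update changes $|\mathbf g|$ pointwise by a factor within $e^{\pm(t/2+\gamma/12)}$. Therefore
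$$G(\hat G^{-1/2}\mathbf g)\in e^{\pm(t/2+\gamma/12)}\,\hat G^{-1/2}G(\mathbf g)\hat G^{-1/2},$$
and the new matrix lies in $e^{\pm(t/2+\gamma/4)}I$. All iterates thus have $t\le t_0$, and $\lceil\log_2(2t_0/\gamma)\rceil$ updates give a $\gamma$-frame.

*Computing $\hat G$.* At a leaf, compute $G(\mathbf g)$ exactly. At an internal node $\rho\le r^2$, and each iterate has the form $\mathbf g=F\mathbf h$. Since $F\,G(\mathbf h)=\mathrm E(\mathbf g\psi')$ and $|\psi|\le1$,
$$\|F\|\le2\,\mathrm E|\mathbf g|=2\operatorname{tr}G(\mathbf g)\le4r^3.$$
Draw points from the law proportional to $|\mathbf h|=|\mathbf f_A||\mathbf f_B|$, and let $\hat G$ be $\rho$ times the average of $\mathbf g\mathbf g'/(|\mathbf g||\mathbf h|)$. Each summand has norm at most $4r^3$ and mean $G(\mathbf g)/\mathrm E|\mathbf h|\succeq I/(4r^4)$.

By Hoeffding's inequality applied to each entry, $\operatorname{poly}(r,d,N,1/\alpha)$ draws give relative accuracy $e^{\pm\gamma/12}$ in all updates, with total failure probability at most $\alpha/8$. Since $\mathrm E|\mathbf h|\in e^{\pm\gamma/12}\rho$, we obtain $\hat G\in e^{\pm\gamma/6}G(\mathbf g)$.

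*Sampling.* At a leaf, sample directly from the law proportional to $|\mathbf f_k|$. At an internal node, draw independently from the two children and accept with probability $|\mathbf f_V|/(4r^3|\mathbf h|)$. An accepted point has the law proportional to $|\mathbf f_V|$, and the acceptance rate is at least $1/(16r^5)$.

The depth is at most $\log_2(2d)$, so a draw has expected cost $(32r^5)^{\log_2(2d)}\operatorname{poly}(n,r,d)$. Markov's inequality gives the time bound, with a further failure probability of $\alpha/8$. ∎

### Proof of Theorem 4.2

Write $a\lesssim b$ for $a\le(2rd)^{Cr}b$, and put $\varepsilon_N=\mathcal L\sqrt{M\nu_\ell/N}$. For (a) we may assume that $N_1\ge1$. For (b) we may assume that all batches are nonempty and that $N_2\ge\nu_\ell$. Otherwise the stated bounds exceed 2.

Let $P$ be any matrix acting on a mode $k\in S$. Theorem 4.1, with $A=S\setminus k$ and coefficients $c_jPb^k_j$, gives
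$$\|P\theta\|_1\le K\max_{T\subseteq S\setminus k,\ |T|<\ell}\|P\theta_{T\cup k}\|_1. \tag{A.2}$$
This is the only place where the definition of $\ell$ is used.

The norm $\|P\theta_{T\cup k}\|_1$ equals $(n_kn_T)^{-1/2}$ times the sum of the absolute entries of $PZ_{k,T}$. There are at most $n_kn_TM$ entries, so
$$\|P\theta_{T\cup k}\|_1\le\sqrt M\,\|PZ_{k,T}\|_F. \tag{A.3}$$
We also use that $\psi_k$ and $\chi_{k,T}$ are independent, with
$$\mathrm E\psi_k\psi_k'=I,\quad \mathrm E\chi_{k,T}\chi_{k,T}'\preceq I,\quad|\psi_k|^2\le n,\quad|\chi_{k,T}|^2\le n^{|T|}. \tag{A.4}$$

**Step 1: order determination.** Fix $(k,T)$, and put $\mu=\|H_kZ_{k,T}\|_F^2$ and $\tau=n^{(|T|+1)/2}/N_1$. By (A.4), the covariance $\Sigma$ of $y\,H_k\psi_k\otimes\chi_{k,T}$ has norm at most 1 and trace at most $n^{|T|+1}$. Hence
$$\mathrm EW=\mu,\qquad\operatorname{Var}W\le\frac{2\mu}{N_1}+\frac{\operatorname{tr}\Sigma^2}{N_1^2}\le2\mu\tau+\tau^2.$$
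Chebyshev's inequality gives $\Pr(W>4\tau)\le1/16$ if $\mu=0$, and $\Pr(W\le4\tau)\le1/16$ if $\mu\ge100\tau$. With $\beta$ pairs of batches, the majority errs with probability at most $2^\beta16^{-\beta/2}=2^{-\beta}$. There are at most $D^r$ choices of $(k,T)$, so no such error occurs, except with probability $\alpha/4$.

An irrelevant mode has $\mu=0$ for all $T$, and so it is not selected. If $k\in S\setminus\hat S$, then $\mu<100\tau$ for all $T$. Now (A.2) and (A.3), with $P=H_k$, give
$$\iota_k\le10K\sqrt{Mn^{\ell/2}/N_1}.$$
This proves (a).

Condition on the first part of the data, and put $\bar\theta=\mathrm E(\theta\mid X_{\hat S})$. This tensor has the form (2.1) on $\hat S$, with the same factors and new weights. Averaging out the omitted modes one at a time gives
$$\delta_0:=\|\theta-\bar\theta\|_1\le\sum_{k\in S\setminus\hat S}\iota_k\lesssim\Lambda\varepsilon_N. \tag{A.5}$$
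If $\hat S$ is empty, (b) follows from Hoeffding's inequality for the sample mean. Otherwise we work on the event of Lemma 4.1, and put $e_V=\|(I-\Pi_V)\bar\theta\|_1$.

**Step 2: single modes.** We use the matrix Bernstein inequality [16] in the following form. Let $Y$ be a random $a\times b$ matrix with $\|Y\|\le R$ and $\|\mathrm EYY'\|,\|\mathrm EY'Y\|\le v$. With probability at least $1-(a+b)e^{-t}$, the average of $N_2$ independent copies is within $C(\sqrt{vt/N_2}+Rt/N_2)$ of $\mathrm EY$.

Fix a term $(k,T)$ of $\hat\Gamma_k$ and drop the subscripts. Put $q=n^{|T|}$ and $\nu=\max(n,\sqrt{nq})\le N_2$. Let $\Delta_i=\hat Z^{(i)}-Z$, and let $P_0$ be the orthogonal projection onto the row space of $Z$, which has rank at most $n$. We apply the inequality four times, using (A.4) and $t=Cr\mathcal L$.

- For $Y=y\psi\chi'P_0$ we have $v\le n$ and $R\le\nu$. Thus $\|\Delta_iP_0\|^2\le Ct^2\nu/N_2$.
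- For $Y=y\psi\chi'$ we have $v\le\max(n,q)=\nu^2/n$ and $R\le\nu$. Thus $n\|\Delta_2\|^2\le Ct^2\nu^2/N_2$.
- For each of the at most $qM$ possible values $\chi_0$ of $\chi$, take $Y=y\psi\chi'\chi_0$. Then $v\le nq$ and $R\le\sqrt n\,q$. Thus $\sqrt n\,|\Delta_2\chi_0|\le Ct\nu$.
- Condition on the second batch and take $Y=y\psi(\Delta_2\chi)'$. By the last two bounds, $v\le\max(\|\Delta_2\|_F^2,\ n\|\Delta_2\|^2)\le Ct^2\nu^2/N_2$ and $R\le Ct\nu$. Thus $\|\Delta_1\Delta_2'\|\le Ct^2\nu/N_2$.

By a union bound, these hold for all $(k,T)$, except with probability $\alpha/4$. For every unit vector $\mathbf a$ they imply
$$\Big|\mathbf a'\hat Z^{(1)}\hat Z^{(2)\prime}\mathbf a-|Z'\mathbf a|^2\Big|\le|Z'\mathbf a|\big(\|\Delta_1P_0\|+\|\Delta_2P_0\|\big)+\|\Delta_1\Delta_2'\|\le\tfrac12|Z'\mathbf a|^2+\frac{Ct^2\nu}{N_2}.$$
Let $\Gamma_k=\sum_T\nu_{|T|+1}^{-1}Z_{k,T}Z_{k,T}'$. This sum has at most $d^{r-1}$ terms, so
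$$\tfrac12\Gamma_k-\xi I\preceq\hat\Gamma_k\preceq\tfrac32\Gamma_k+\xi I,\qquad\xi=Ct^2d^{r-1}/N_2.$$

All columns of all the $Z_{k,T}$ lie in the span of $b^k_1,\dots,b^k_r$. So $\Gamma_k$ has rank at most $r$, and every eigenvalue of $\hat\Gamma_k$ after the $r$th is at most $\xi$. Consequently $\mathbf a'\Gamma_k\mathbf a\le4\xi$ for unit vectors $\mathbf a$ orthogonal to $U$. For $T\subseteq\hat S\setminus k$ with $|T|<\ell$, this gives
$$\|(I-UU')Z_{k,T}\|_F^2\le4r\xi\nu_\ell. \tag{A.6}$$

Now let $T\subseteq S\setminus k$ and $\tilde T=T\cap\hat S$. Since $\bar\theta_{T\cup k}=\bar\theta_{\tilde T\cup k}$, we have $\|\theta_{T\cup k}-\theta_{\tilde T\cup k}\|_1\le2\delta_0$. Also $I-\Pi_k=(I-\Pi_k)(I-UU')$, because $\Pi_k$ fixes the columns of $U$. Apply (A.2) with $P=I-\Pi_k$, and then (3.1), (A.3), (A.6) and (A.5):
$$e_k\le\|(I-\Pi_k)\theta\|_1\le3rK\Big(2\delta_0+\sqrt{4Mr\xi\nu_\ell}\Big)\lesssim\Lambda^2\varepsilon_N. \tag{A.7}$$

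**Step 3: merging.** Fix a node $V=A\cup B$, and condition on the frames already built. Put $\mathbf z=\mathrm E_V(\psi\bar\theta)$, so that $|\mathbf z|\le1$. Whatever errors were made earlier, $\mathbf z$ has exactly the form
$$\mathbf z=\sum_{j=1}^r\mathbf c_j\prod_{k\in\hat S\setminus V}b^k_j$$
for some vectors $\mathbf c_j$. This is why the constant $K$ does not compound along the tree.

In particular, $Z_V$ has rank at most $r$. Each summand of its estimate has squared Frobenius norm at most $d^{r-1}$. The bounded differences inequality gives $\|\hat Z_V-Z_V\|_F\lesssim\sqrt{\mathcal L/N}$, except with probability $\alpha/(4d)$. Put $P=I-UU'$. Since $U$ gives a best approximation of $\hat Z_V$ of rank at most $r$,
$$\|PZ_V\|_F\le2\|\hat Z_V-Z_V\|_F\lesssim\sqrt{\mathcal L/N}.$$

Let $T\subseteq\hat S\setminus V$ with $|T|<r$, and let $\Pi^T=\prod_{k\in T}\Pi_k$. Operators on different modes commute. Hence, by (3.1) and (A.7),
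$$\|(I-\Pi^T)\mathbf z_T\|_1\le\|(I-\Pi^T)\bar\theta\|_1\le r(2r)^r\max_ke_k\lesssim\Lambda^2\varepsilon_N.$$
On the event that the labels equal $w$,
$$\Pi^T\mathbf z_T=\frac{Z_{V,T,w}}{\mathrm E1_w}\ \bigotimes_{k\in T}G(\mathbf f_k)^{-1}\mathbf f_k.$$
Therefore
$$\|P\,\Pi^T\mathbf z_T\|_1\le(2r)^r\sum_w\|PZ_{V,T,w}\|\le(2r)^r\sqrt M\,\|PZ_V\|_F\lesssim\varepsilon_N.$$
These two bounds control every marginal of $P\mathbf z$ on fewer than $r$ modes. Theorem 4.1 then gives
$$\|P\mathbf z\|_1\lesssim\Lambda^3\varepsilon_N. \tag{A.8}$$

Next, $\Pi_A\Pi_B\bar\theta=\mathbf h'G(\mathbf h)^{-1}\mathbf z$, and this tensor is within $e_A+2re_B$ of $\bar\theta$. We have $\mathrm E|\mathbf h|\le2r^2$ and $\|G(\mathbf h)^{-1}-I\|\le1/N$. Moreover, $\mathbf h$ and $\mathbf z$ depend on disjoint modes, and $\Pi_V$ fixes $\mathbf h'UU'\mathbf z$. By (3.1),
$$e_V\le3r\,\|\bar\theta-\mathbf h'UU'\mathbf z\|_1\le9r^2\max(e_A,e_B)+6r^3\big(N^{-1}+\|P\mathbf z\|_1\big).$$
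The tree has depth at most $\log_2(2d)$, and $(9r^2)^{\log_2(2d)}=(2d)^{\log_2(9r^2)}\lesssim1$. So (A.7) and (A.8) give $e_{\hat S}\lesssim\Lambda^3\varepsilon_N$.

**Step 4: prediction.** At the root, $\Pi_{\hat S}\bar\theta=\mathbf f'G^{-1}\mathbf a$ with $\mathbf a=\mathrm E(y\phi)$ and $|\mathbf a|\le1$. Except with probability $\alpha/(4d)$, we have $|\hat{\mathbf a}-\mathbf a|\lesssim\sqrt{\mathcal L/N}$. Then
$$\|\mathbf f'\hat{\mathbf a}-\theta\|_1\le2r\big(|\hat{\mathbf a}-\mathbf a|+N^{-1}\big)+e_{\hat S}+\delta_0\lesssim\Lambda^3\varepsilon_N.$$
Truncation cannot increase the error. The failure probabilities sum to at most $\alpha$, which proves (b).

For (c), there are at most $D^r$ pairs $(k,T)$ and at most $d^r$ pairs $(V,T)$. For each pair, only the at most $N$ cells that occur in the sample need to be stored. Lemma 4.1 accounts for the remaining cost. ∎

### Proof of Corollary 4.2

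Part (i) follows from (2.2). For (ii), fix $k\in S$ and let $l\ne k$ be one of the two modes. Apply Theorem 4.1 with the subgroups of mode $l$ refined to single subjects. Then $\kappa_l=r$, $\lambda_l\le\lambda^*$ and $s=0$, and the only marginal that appears is $P\theta_{\{k,l\}}$. So (A.2) holds with $\ell=2$ and constant $\lambda^*K$. The rest of the proof of Theorem 4.2 is unchanged. ∎

### Proof of Theorem 4.3

Divide each mode into $\kappa$ equal subgroups. Fix a basis $g_0,\dots,g_{\kappa-1}$ of the functions of the subgroup label, with $g_{\kappa-1}\equiv1$. Fix distinct $t_1,\dots,t_r\in(0,1]$, and put $\rho=\ell+(d-1)(\kappa-1)\le r$. For $\eta>0$ and functions $|v_k|\le1$, with $v_k=0$ for $k>\ell$, define
$$b^k_j=\sum_{i=0}^{\kappa-1}t_j^i\,g_i+\eta\,t_j^\kappa\,v_k,\qquad c_j=\frac{t_j^{-\kappa}}{\prod_{i\le\rho,\ i\ne j}(t_j-t_i)}\quad(j\le\rho),$$
and $c_j=0$ for $j>\rho$.

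At $\eta=0$, any $\kappa$ nested factors are independent, by the Vandermonde determinant. So for a small fixed $\eta$, Assumption 2.1 holds with $\Lambda\le\Lambda_0$, uniformly in $n$ and the $v_k$.

By Lagrange interpolation, $\sum_jc_jt_j^{\kappa+a}$ equals 0 for $0\le a\le\rho-2$, and equals 1 for $a=\rho-1$. Expand $\prod_kb^k_j$. A term that contains $s\ge1$ of the $v_k$ carries a power $t_j^{\kappa+a}$ with
$$0\le a\le(s-1)\kappa+(d-s)(\kappa-1)=\rho-1-(\ell-s).$$
It survives the sum over $j$ only if $s=\ell$ and all its other factors are $g_{\kappa-1}$. Hence
$$\sum_jc_j\prod_{k=1}^db^k_j=\theta_0+\eta^\ell\prod_{k=1}^\ell v_k, \tag{A.9}$$
where $\theta_0$ is a known function of the subgroup labels that does not depend on the $v_k$.

Given an XOR observation $(X,z)$, append $d-\ell$ uniform coordinates and put $y=a_0\{\theta_0(X)+2\eta^\ell z\}$. The constant $a_0>0$ is chosen so that $|y|\le1$. Under the null, the mean tensor is $a_0\theta_0$, which is the case $v_k=0$. Under the alternative, it is $a_0$ times (A.9). The two are at distance $\delta=a_0\eta^\ell$.

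If $\kappa=1$, then $\theta_0$ is constant. Under the alternative, $\iota_k=\delta\{1-(\mathrm Ev_k)^2\}$ for $k\le\ell$, which tends to $\delta$ in probability. ∎

### Proof of Lemma 4.2

The likelihood ratio is the average over $v$ of $\prod_{i\le N}\{1+\frac12z_i\prod_kv_k(X_{ik})\}$. Expanding the product gives its orthogonal Hoeffding decomposition under the null. The term for a set of $m$ observations has squared norm $4^{-m}(\mathrm E\zeta^m)^\ell$, where $\zeta$ is the mean of $n$ fair signs.

Since $0\le\mathrm E\zeta^m\le(m/n)^{m/2}$, the terms with $1\le m\le t$ have total squared norm at most
$$\sum_{m=1}^t\binom Nm4^{-m}\Big(\frac mn\Big)^{m\ell/2}\le\sum_{m=1}^t\Big(\frac{Nm^{\ell/2-1}}{n^{\ell/2}}\Big)^m=o(1).$$
The statistic $F$ is orthogonal to the terms with $m>t$, so the Cauchy–Schwarz inequality gives the first claim. For $\ell\le2$, take $t=N$. Then the $\chi^2$ divergence tends to zero. ∎

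### Proof of Proposition 4.1

For a fixed sign vector $v$, write $v_S=\prod_{k\in S}v(x_k)$.

For (i), take $v=(1,-1)$. Use (A.9) with $\kappa=\eta=1$, $d=r$ and $\prod_jt_j=1/2$. The factors $1+t_jv$ are nonnegative, so $\Lambda=1$. The constant $\theta_0$ is the divided difference of $1/t$ at $t_1,\dots,t_r$, which is $2(-1)^{r-1}$. Thus $y=(\theta_0+z)/3$ with $z=v_S$ is in the class for every $S$ of size $r$.

For (ii), take $v=(1,1,1,-1)$ and $y=z=v_S$ for any $S\subseteq[D]$. Then $\Lambda=2^{|S|}$.

In both cases a query can be written as $\varphi_0(X)+z\varphi_1(X)$ with $|\varphi_1|\le1$. The answer $\mathrm E\varphi_0$ is valid for $S$ unless $|\mathrm E(\varphi_1v_S)|>\tau$. The sum $\sum_S\{\mathrm E(\varphi_1v_S)\}^2$ is at most the norm of the Gram matrix of the $v_S$.

In (i) this matrix is the identity. In (ii) it is the $D$th tensor power of $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$, with norm $(3/2)^D$. Each answer therefore excludes at most $\tau^{-2}$ sets in (i), and at most $\tau^{-2}(3/2)^D$ sets in (ii). The algorithm must exclude all sets but one. ∎

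## References

1. Agrawal, M., Saha, C. and Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*.
2. Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
3. Bi, X., Qu, A. and Shen, X. (2018). Multilayer tensor factorization with applications to recommender systems. *Ann. Statist.* **46**. arXiv:1711.01598.
4. Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
5. Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.
6. Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
7. Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* **47**.
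8. Gomez-Leos, A. and López, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.
9. Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2023). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
10. Grasedyck, L. (2010). Hierarchical singular value decomposition of tensors. *SIAM J. Matrix Anal. Appl.* **31**.
11. Haselby, C., Iwen, M., Karnik, S. and Wang, R. (2024). Tensor Deli: tensor completion for low CP-rank tensors via random sampling. arXiv:2403.09932.
12. Hur, Y., Hoskins, J. G., Lindsey, M., Stoudenmire, E. M. and Khoo, Y. (2023). Generative modeling via tensor train sketching. *Appl. Comput. Harmon. Anal.* **67**.
13. Li, J. and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.
14. Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.* **71**.
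15. Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of N-way arrays. *J. Chemometrics* **14**.
16. Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.
17. Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.* **49**.
18. Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. *Proc. ACM Meas. Anal. Comput. Syst.* **6**, Article 39.
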